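# Lower Bounds for the Strong Pointwise Convergence of Symmetric Regression Function Estimates That Read Few Responses

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector $(X,Y)$ in $R^d\times[-1,1]$. Write $\mu$ for the law of $X$ and $m(x)=E(Y|X=x)$. Throughout, $k_n$ is a nondecreasing sequence of integers with $1\le k_n\le n$ and $k_n/n\to0$, and

$$c=\liminf_{n\to\infty}\frac{k_n}{\log\log n}\in[0,\infty]. \tag{1}$$

An estimate is *strongly pointwise consistent* (*spc*) if, for every distribution, it tends to $m(x)$ almost surely at $\mu$-almost every $x$. Devroye (1982) proved, under regularity conditions on $k_n$, that the $k_n$-nearest neighbor estimate is spc exactly when $c=\infty$. His lower bound concerns linear estimates with weights fixed by the distance ranks. It leaves room for an estimate that selects or combines its $k_n$ responses more cleverly. We show that no estimate which ignores the order of the data can relax his condition, and we determine what such estimates can achieve when $c<\infty$.

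To allow randomization, let $W_1,W_2,\dots$ be independent uniform $(0,1)$ marks, independent of the data, and put $Z_i=(X_i,W_i)$. An *estimate* is a sequence of real Borel functions $m_n(x)$ of $x$ and $(Z_1,Y_1),\dots,(Z_n,Y_n)$. A *rule* is an estimate with values $\pm1$.

**Definition.** An estimate is *symmetric* if $m_n(x)$ is unchanged when the $n$ pairs $(Z_i,Y_i)$ are permuted. It *reads $k_n$ responses* if, for any fixed $x,Z_1,\dots,Z_n$, its value can be found by inspecting at most $k_n$ of the $Y_i$. Each index may be chosen after seeing the responses inspected before it. The class of estimates with both properties is $\mathscr S(k_n)$.

Thus all the $X_i$ may be used freely, and neither linearity nor locality is required. One member of $\mathscr S(k_n)$ is $\bar m_n(x)$, the mean response of the $k_n$ Euclidean nearest neighbors of $x$, with distance ties resolved in favor of the smaller mark. (Put $\bar m_n=0$ on the null set where two marks agree.) Another is the *majority rule* $\operatorname{sign}\bar m_n$, where $\operatorname{sign}0=1$.

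We prove three sharp results for $\mathscr S(k_n)$.

1. The best distribution-free almost sure bound on $\limsup|m_n(x)-m(x)|$ at almost every $x$ is $(1-e^{-2/c})^{1/2}$. A constant multiple of $\bar m_n$ attains it.
2. In discrimination with $|m|\ge h$, $0<h<1$, and a locally constant Bayes decision, a single series decides whether a strongly pointwise consistent rule exists. Whenever one exists, the majority rule is one.
3. When the Bayes decision is only measurable, the series is replaced by a strict inequality for $c$. Even without noise, $c>0$ is necessary.

Symmetry cannot be dropped (Remark 2). The main tool is Lemma 2 of Sect. 2, which extends the divergence half of Kolmogorov's integral test to symmetric events involving binary variables and arbitrary side information. The theorems are stated and proved in Sect. 3.

## 2. Lemmas

In Lemmas 1 and 2, $(Z_i,B_i)$, $i\ge1$, are i.i.d. pairs. The variable $B_i$ is independent of $Z_i$, takes the values $\pm1$, and has $P(B_i=1)=\theta\in(0,1)$. For each $n$, $A_n$ is an event whose indicator is a symmetric measurable function of the first $n$ pairs. Put

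$$\pi_n=P(A_n|Z_1,\dots,Z_n),\qquad G_{nl}=[e^{-l}<\pi_n\le e^{1-l}],\quad l=1,2,\dots.$$

Let $I_{nl}$ be the indicator of $A_n\cap G_{nl}$, which is again symmetric. Let $p_{nl}=EI_{nl}=E(\pi_n1_{G_{nl}})$.

**Lemma 1.** *(Correlation of symmetric events.) There is a constant $a>0$, depending only on $\theta$, such that for $j\le n$ and $l,l'\ge1$,*

$$\operatorname{Cov}(I_{jl'},I_{nl})\le2\,(p_{jl'}p_{nl})^{1/2}\,K(j,n,l)\,e^{-|l-l'|/6},$$

*where $K(j,n,l)=(j/n)^{1/6}\exp(-al(1-j/n))$.*

*Proof of Lemma 1.* Put $\rho=j/n$ and $p=(p_{jl'}p_{nl})^{1/2}$. We bound the covariance in three ways. The first two use

$$\binom jt\le\rho^t\binom nt,\qquad 0\le t\le n. \tag{2}$$

In the Hoeffding decomposition of $I_{nl}$, all components of order $t$ have the same variance $s_t^2$. The variance of $I_{nl}$ is $\sum_{t\ge1}\binom nt s_t^2$, and that of its conditional expectation given the first $j$ pairs is $\sum_{t\ge1}\binom jt s_t^2$. By (2) and the Cauchy–Schwarz inequality,

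$$\operatorname{Cov}(I_{jl'},I_{nl})\le p\,\rho^{1/2}. \tag{3}$$

For the second bound, let $\chi_T$, $T\subseteq\{1,\dots,n\}$, be the product of the standardized $B_i$, $i\in T$. The hypercontractive inequality states that there is $\alpha\in(0,1]$, depending only on $\theta$, such that every $f=\sum_T\hat f(T)\chi_T$ satisfies

$$\sum_T\rho^{|T|}\hat f(T)^2\le(E|f|^q)^{2/q},\qquad q=1+\rho^\alpha,\quad 0<\rho\le1. \tag{4}$$

(See Bonami (1970) for $\theta=\frac12$. For general $\theta$, this is the dual, tensorized form of Theorems 3.5 and A.2 of Diaconis and Saloff-Coste (1996).) Observe that

$$2/q\ge1+(1-\rho^\alpha)/2\ge1+\alpha(1-\rho)/2.$$

Expand $f=I_{nl}$ with $Z_1,\dots,Z_n$ held fixed. The coefficients are then functions of the $Z_i$, and by symmetry $E\hat f(T)^2$ depends only on $|T|$. Let

$$f^*=E(f|Z_1,\dots,Z_n,B_1,\dots,B_j)=\sum_{T\subseteq\{1,\dots,j\}}\hat f(T)\chi_T.$$

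Using (2), and then (4) conditionally on the $Z_i$, we get

$$E(f^*)^2\le E\sum_T\rho^{|T|}\hat f(T)^2\le E\big(\pi_n^{1+\alpha(1-\rho)/2}1_{G_{nl}}\big)\le p_{nl}\,e^{-\alpha(l-1)(1-\rho)/2}.$$

Consequently,

$$E(I_{jl'}I_{nl})=E(I_{jl'}f^*)\le p\,e^{1/4}e^{-\alpha l(1-\rho)/4}. \tag{5}$$

Finally, $P(A_j\cap A_n|Z_1,\dots,Z_n)\le\min(\pi_j,\pi_n)$. On $G_{jl'}\cap G_{nl}$ this minimum is at most $(\pi_j\pi_n)^{1/2}e^{(1-|l-l'|)/2}$. By Cauchy–Schwarz,

$$E(I_{jl'}I_{nl})\le p\,e^{(1-|l-l'|)/2}. \tag{6}$$

The right-hand sides of (3), (5) and (6) all bound the covariance, and so does their geometric mean. This proves the lemma with $a=\alpha/12$. ∎

**Lemma 2.** *(An integral test for symmetric events.) Let $\varphi(t)=t\log(e/t)$ on $(0,1]$, and $\varphi(0)=0$. If*

$$\sum_{n=1}^\infty\frac{E\varphi(\pi_n)}n=\infty, \tag{7}$$

*then $A_n$ occurs infinitely often with probability one.*

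*Proof of Lemma 2.* The letter $C$ denotes constants depending only on $\theta$. A nonzero value of $\pi_n$ is at least $\min(\theta,1-\theta)^n$. Hence $I_{nl}=0$ unless $l\le Ln$, where $L=1-\log\min(\theta,1-\theta)$. All sums below are restricted to such pairs $(n,l)$. We claim that

$$\sum_{j:\,j\le n}\frac ljK(j,n,l)\le C,\qquad\sum_{n:\,n\ge j}\frac lnK(j,n,l)\le C. \tag{8}$$

When $n>2j$, we have $lK(j,n,l)\le le^{-al/2}(j/n)^{1/6}\le C(j/n)^{1/6}$. These terms contribute a bounded amount to either sum. For the remaining terms, let $N$ be whichever of $j,n$ is held fixed. Both indices lie in $[N/2,2N]$, and $l\le2LN$. The contribution is therefore at most

$$\frac{2l}N\sum_{i\ge0}e^{-ali/(2N)}\le\frac{2l}N\Big(1+\frac{2N}{al}\Big)\le4L+\frac4a.$$

This proves (8). Now define

$$S_N=\sum_{n\le N}\sum_l\frac lnI_{nl}.$$

On $G_{nl}$ we have $\varphi(\pi_n)\le2l\pi_n$, so $ES_N\to\infty$ by (7). Lemma 1 gives

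$$\operatorname{Var}S_N\le2\sum_{j\le n\le N}\ \sum_{l,l'}\frac{l'}j\,\frac ln\,(p_{jl'}+p_{nl})\,K(j,n,l)\,e^{-|l-l'|/6}.$$

In the terms containing $p_{jl'}$, sum over $n$ by (8), and then over $l$. In those containing $p_{nl}$, use $l'\le l(1+|l-l'|)$, sum over $j$ by (8), and then over $l'$. The result is $\operatorname{Var}S_N\le C\,ES_N$.

By Chebyshev's inequality, $P(S_N\le ES_N/2)\to0$. Since $S_N$ is nondecreasing, it tends to infinity almost surely. Each $n$ contributes at most $L$, and contributes nothing unless $A_n$ occurs. ∎

For a given $\mu$, a Borel function $s:R^d\to\{-1,1\}$ and $0<h\le1$, let $P(s,h)$ be the law of $(X,s(X)B)$. Here $B$ is a random sign with mean $h$, independent of $X$. The regression function of this law is $hs$.

**Lemma 3.** *(Two opposite distributions.) Let $0<h<1$ and*

$$\sum_n n^{-1}k_n^{1/2}(1-h^2)^{k_n/2}=\infty.$$

*Let $\mu$ and $s$ be arbitrary, and let $g_n$ be a rule in $\mathscr S(k_n)$. For every $x$ there is a sign $\sigma$ such that, under $P(\sigma s,h)$, almost surely $g_n(x)\ne\sigma s(x)$ infinitely often.*

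*Proof of Lemma 3.* Write $Y_i=\sigma s(X_i)B_i$. The event $[g_n(x)\neq\sigma s(x)]$ is symmetric in the pairs $(Z_i,B_i)$. Let $\pi_n^\sigma$ be its conditional probability given the $Z_i$.

Fix the $Z_i$ and put $k=k_n$. By adding superfluous inspections, we may suppose that exactly $k$ distinct responses are read. List the products $s(X_i)Y_i$ in the order of inspection. The list $v\in\{-1,1\}^k$ determines $g_n(x)$, and it has probability

$$\nu_\sigma(v)=2^{-k}\prod_{i=1}^k(1+\sigma hv_i).$$

Every $v$ leads to an error for one of the two signs. Keeping only the lists with $\lfloor k/2\rfloor$ positive entries, of which there are at least $2^k/(2\sqrt k)$, we obtain

$$\pi_n^++\pi_n^-\ge\sum_v\min(\nu_+(v),\nu_-(v))\ge\frac{1-h}{2\sqrt k}(1-h^2)^{k/2}.$$

Call the last quantity $2\beta$. Since $\varphi$ is increasing,

$$\varphi(\pi_n^+)+\varphi(\pi_n^-)\ge\varphi(\beta)\ge\beta\,\frac k2\log\frac1{1-h^2}.$$

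This is a positive constant times $k^{1/2}(1-h^2)^{k/2}$. Thus (7) holds for at least one sign, and Lemma 2 applies. ∎

**Lemma 4.** *Let $t>0$. If $ct>1$, then $\sum n^{-1}k_ne^{-tk_n}<\infty$. If $ct<1$, then $\sum n^{-1}e^{-tk_n}=\infty$.*

*Proof of Lemma 4.* In the first case choose $t'\in(0,t)$ with $ct'>1$. Then $k_ne^{-tk_n}=O(e^{-t'k_n})=O((\log n)^{-1-\delta})$ for some $\delta>0$. In the second case, the $N$-th partial sum is at least $e^{-tk_N}\log N$ by monotonicity, and this is unbounded. ∎

For the upper bounds, fix $x$ and let $W$ be a uniform mark independent of $(X,Y)$. The variable

$$U=\mu\{z:\|z-x\|<\|X-x\|\}+W\mu\{z:\|z-x\|=\|X-x\|\}$$

is uniform on $(0,1)$. Its sample copies $U_i$ are almost surely distinct, and they put the observations in nearest neighbor order. Let $Q_u$ be the law of $Y$ given $U<u$, and let $m(x,u)$ be its mean. The next lemma adapts two arguments from Devroye's sufficiency proofs.

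**Lemma 5.** *(Deviations of the nearest neighbor average.)*

(i) *For $\mu$-almost all $x$, $m(x,u)\to m(x)$ as $u\downarrow0$. If $x\in\operatorname{support}(\mu)$, $\sigma$ is a sign, and $\sigma m\ge h$ $\mu$-almost everywhere near $x$, then $\sigma m(x,u)\ge h$ for all small $u$.*

(ii) *Fix $x$, a sign $\sigma$, a real $y$ and $u_0\in(0,1)$. Suppose that for all $u\le u_0$ and all $k$, the average $\bar Y$ of $k$ independent variables with law $Q_u$ satisfies $P(\sigma\bar Y\le y)\le b_k$. If*

$$k_n\to\infty,\qquad\sum_kb_k<\infty,\qquad\sum_n\frac{k_n}nb_{k_n}<\infty,$$

*then almost surely $\sigma\bar m_n(x)>y$ for all large $n$.*

*Proof of Lemma 5.* Let $r$ be the least radius for which the closed ball about $x$ has mass at least $u$. Up to a null set, $[U<u]$ is the union of $[\|X-x\|<r]$ and $[\|X-x\|=r,\ W<w]$ for some $w\in[0,1]$. So $m(x,u)$ is a convex combination of the $\mu$-averages of $m$ over the open and closed balls of radius $r$, a null ball being omitted. On the support of $\mu$, $r\to0$ as $u\to0$. Part (i) follows, its first assertion by the differentiation theorem for Borel measures (Wheeden and Zygmund, 1977, p. 189).

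For (ii), let $F_n=[\sigma\bar m_n(x)\le y]$. Given that the $(k_n+1)$-st smallest $U_i$ equals $u$, the $k_n$ nearest responses, listed by index, are independent with law $Q_u$. Hoeffding's (1963) inequality for the number of $U_i$ below $u_0$ then gives

$$P(F_n)\le b_{k_n}+e^{-nu_0^2/2}\quad\text{for all large }n.$$

Call $n$ *active* if $k_n>k_{n-1}$, or if the $n$-th observation is among the $k_n$ nearest at time $n$. By exchangeability, the latter event occurs together with $F_n$ with probability $(k_n/n)P(F_n)$. Hence

$$\sum_nP(F_n,\ n\text{ active})\le\sum_{n:\,k_n>k_{n-1}}P(F_n)+\sum_n\frac{k_n}nP(F_n)<\infty.$$

Almost surely, $F_n$ occurs at only finitely many active times. There are infinitely many active times, and $\bar m_n(x)=\bar m_{n-1}(x)$ at all other times. ∎

## 3. Main Results

For regression, put

$$\varepsilon=(1-e^{-2/c})^{1/2},\qquad\lambda=\frac{1-\varepsilon^2}{\varepsilon}\operatorname{artanh}\varepsilon, \tag{9}$$

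with the limiting values $(\varepsilon,\lambda)=(1,0)$ for $c=0$ and $(0,1)$ for $c=\infty$.

For discrimination, let $\mathscr D_h$, $0<h\le1$, consist of the distributions with $Y=\pm1$ and $|m(X)|\ge h$ almost surely. Thus $\mathscr D_1$ is the noiseless class. Let $\mathscr D_h^0$ be the subclass in which $\mu$-almost every $x$ has a neighborhood where $\operatorname{sign}m=\operatorname{sign}m(x)$ $\mu$-almost everywhere. It contains all members of $\mathscr D_h$ with continuous $m$.

A rule $g_n$ is *spc on a class* if, for each distribution in the class and $\mu$-almost every $x$, almost surely $g_n(x)=\operatorname{sign}m(x)$ for all large $n$. On $\mathscr D_h$, this is the same as almost sure convergence of the local error probability to the local Bayes risk. The two relevant conditions are

$$\sum_{n=1}^\infty\frac{\sqrt{k_n}}n\,(1-h^2)^{k_n/2}<\infty \tag{10}$$

and

$$c>c_h,\qquad\text{where }c_h=\frac{2}{\log(1/(1-h^2))}\text{ for }h<1,\quad c_1=0. \tag{11}$$

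Recall that $k_n$ is nondecreasing and $k_n/n\to0$.

**Theorem 1.** *For every distribution on $R^d\times[-1,1]$,*

$$\limsup_{n\to\infty}|\lambda\bar m_n(x)-m(x)|\le\varepsilon\quad\text{almost surely, for }\mu\text{-almost all }x. \tag{12}$$

*Conversely, let $m_n$ be any estimate in $\mathscr S(k_n)$, let $\mu$ be arbitrary, and let $0<h<\varepsilon$. There is a random sign $Y$, independent of $X$, such that $\limsup|m_n(x)-m(x)|\ge h$ almost surely for all $x$ in a set of $\mu$-measure at least $\frac12$.*

*In particular, $\mathscr S(k_n)$ contains an spc estimate if and only if $k_n/\log\log n\to\infty$.*

**Theorem 2.** *Let $0<h<1$. If (10) holds, the majority rule is spc on $\mathscr D_h^0$. If (10) fails, no rule in $\mathscr S(k_n)$ is spc on $\mathscr D_h^0$. More precisely, for every $\mu$, each such rule then fails for $m\equiv h$ or for $m\equiv-h$.*

**Theorem 3.** *Let $0<h\le1$. If (11) holds, the majority rule is spc on $\mathscr D_h$. If (11) fails, no rule in $\mathscr S(k_n)$ is spc on $\mathscr D_h$. More precisely, for every nonatomic $\mu$, each such rule then fails for some distribution $P(s,h)$.*

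*Remark 1.* (The critical sequences.) If $c=0$, no estimate in $\mathscr S(k_n)$ has a better worst-case limiting error than the constant $0$. For $0<h<1$, take

$$k_n=\lceil c_h(\log\log n+\gamma\log\log\log n)\rceil$$

for large $n$. On $\mathscr D_h^0$, the majority rule succeeds when $\gamma>3/2$, and all rules in $\mathscr S(k_n)$ fail when $\gamma\le3/2$. On $\mathscr D_h$, they all fail for every $\gamma$, and indeed for every correction of order $o(\log\log n)$.

### Proof of Theorem 1

*The upper bound.* The case $c=0$ is trivial. Let $c>0$, so that $k_n\to\infty$. Fix a point $x$ at which $m(x,u)\to m(x)$, a sign $\sigma$, and $\delta>0$. Choose $u_0$ so that $|m(x,u)-m(x)|\le\delta$ for $u\le u_0$. Put

$$y=(\sigma m(x)-\varepsilon-2\delta)/\lambda.$$

For $u\le u_0$ and $p=\sigma m(x,u)$, we have $\lambda y\le p-\varepsilon-\delta$.

If $c=\infty$, Hoeffding's inequality allows $b_k=e^{-k\delta^2/2}$ in Lemma 5. If $c<\infty$, put $\tau=\operatorname{artanh}\varepsilon$ and $\kappa=\tau/\lambda=\varepsilon/(1-\varepsilon^2)$. For $Y$ with law $Q_u$, convexity gives

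$$Ee^{-\tau\sigma Y}\le\cosh\tau-p\sinh\tau=\sqrt{1-\varepsilon^2}\,\big(1-\kappa(p-\varepsilon)\big)\le e^{-1/c-\kappa(p-\varepsilon)}.$$

Also $\tau y\le\kappa(p-\varepsilon-\delta)$. By Markov's inequality, we may take $b_k=e^{-k(1/c+\kappa\delta)}$.

In both cases, Lemma 4 supplies the summability needed in Lemma 5. Almost surely, $\sigma(\lambda\bar m_n(x)-m(x))>-\varepsilon-2\delta$ for all large $n$. Taking both signs and a sequence $\delta\downarrow0$ proves (12).

*The lower bound.* The inequality $h<\varepsilon$ is equivalent to $c<c_h$. Since $(1-h^2)^{k/2}=e^{-k/c_h}$, Lemma 4 shows that (10) fails. Apply Lemma 3 with $s\equiv1$ and $g_n=\operatorname{sign}m_n$. One of the two signs $\sigma$ serves for a set of $x$ of measure at least $\frac12$. For this sign $m\equiv\sigma h$, and $g_n(x)\ne\sigma$ implies $|m_n(x)-m(x)|\ge h$. ∎

### Proof of Theorems 2 and 3

*The sufficiency.* Let $0<h<1$, and consider $k$ i.i.d. random signs with mean at least $h$. Since $\binom ki2^{-k}\le k^{-1/2}$, the probability that their sum is nonpositive is at most

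$$\begin{aligned}\sum_{i\ge k/2}\binom ki2^{-k}(1-h)^i(1+h)^{k-i}&\le\frac{(1-h^2)^{k/2}}{\sqrt k}\sum_{j\ge0}\Big(\frac{1-h}{1+h}\Big)^j\\&\le\frac{(1-h^2)^{k/2}}{h\sqrt k}.\end{aligned} \tag{13}$$

Each of (10) and (11) forces $k_n\to\infty$. Put $\sigma=\operatorname{sign}m(x)$.

On $\mathscr D_h^0$, Lemma 5(i) gives $\sigma m(x,u)\ge h$ for almost every $x$ and all small $u$. Under (10), Lemma 5(ii) applies with $y=0$ and $b_k$ equal to the last member of (13).

Under (11), choose $h'\in(0,h)$ with $c>c_{h'}$. By Lemma 4, (10) holds with $h'$ in place of $h$. On $\mathscr D_h$, we have $\sigma m(x,u)\ge h'$ for almost every $x$ and all small $u$. The same argument now applies with $h'$.

*The necessity.* For Theorem 2, use Lemma 3 with $s\equiv1$.

For Theorem 3, assume $c\le c_h$. Fix a nonatomic $\mu$ and a rule $g_n$ in $\mathscr S(k_n)$. The idea is that reversing $s$ on a small, finely divided set imitates additional noise over any prescribed finite range of sample sizes.

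Let $\mathscr M$ be the space of Borel functions $s:R^d\to\{-1,1\}$, modulo $\mu$-null sets. It is complete for the metric $\mu(s\ne s')$. Take a query $X_0$ with law $\mu$, a marked sample from $P(s,h)$, and a marked sample from $P(-s,h)$, all independent. Let $J_{N,M}(s,h)$ be the probability that, for all $N\le n\le M$, the rule answers $s(X_0)$ at $X_0$ from the first sample and $-s(X_0)$ from the second. Define

$$O_N=\{s\in\mathscr M:\ J_{N,M}(s,h)<\tfrac12\text{ for some }M\ge N\}.$$

The event defining $J_{N,M}$ involves $s$ at only $2M+1$ points, each with law $\mu$. Hence

$$|J_{N,M}(s,h)-J_{N,M}(s',h)|\le(2M+1)\,\mu(s\ne s'),$$

and $O_N$ is open.

To see that $O_N$ is dense, fix $s$ and $0<\delta<1/16$. Put $h'=(1-2\delta)h$. Then $0<h'<1$ and $c\le c_h<c_{h'}$. By Lemmas 4 and 3, applied with $h'$, for every query one of the two samples almost surely produces infinitely many errors. By dominated convergence, there is $M\ge N$ with $J_{N,M}(s,h')\le1/16$.

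Partition $R^d$ into $H=8(2M+1)^2$ Borel cells of equal $\mu$-measure. Let $\xi$ be a random function that is constant on each cell. It equals $-1$ with probability $\delta$ and $1$ otherwise, independently over the cells and of everything else.

The probability that two of the $2M+1$ points share a cell is at most $1/8$. Given any positions in distinct cells, the values of $\xi$ at these points are independent. The products $\xi(X_i)B_i$ in the two samples are then independent signs with mean $h'$. Also $\xi(X_0)=1$ with probability $1-\delta$. Averaging over $\xi$ therefore gives

$$EJ_{N,M}(s\xi,h)\le J_{N,M}(s,h')+\delta+\tfrac18\le\tfrac14,\qquad E\mu(s\xi\ne s)=\delta.$$

By Markov's inequality, $J_{N,M}(s\xi,h)\ge\frac12$ has probability at most $\frac12$, and $\mu(s\xi\ne s)\ge4\delta$ has probability at most $\frac14$. Some realization avoids both events. So $O_N$ contains a point within $4\delta$ of $s$, and is dense.

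Baire's theorem gives an $s\in\bigcap_NO_N$. If the rule were spc for both $P(s,h)$ and $P(-s,h)$, then $\inf_{M\ge N}J_{N,M}(s,h)$ would tend to $1$ as $N\to\infty$. This contradicts the choice of $s$. ∎

*Remark 2.* (The role of symmetry.) Let $k_n\to\infty$ arbitrarily slowly, and apply any spc estimate to the first $k_n$ observations only. The resulting estimate is spc and reads $k_n$ responses. The lower bounds are therefore false for estimates that may use the order of the data.

*Remark 3.* (Random numbers of responses.) Suppose that a symmetric spc estimate has a measurable inspection procedure, and that only the *expected* number of inspections is bounded by $k_n$, for every $x$ and every distribution. Then $c=\infty$ is still necessary.

Indeed, let $R_n^\pm$ be the error probabilities of $\operatorname{sign}m_n(x)$ under $P(\pm1,h)$, $0<h<1$. The Kullback–Leibler divergence between the two laws of the $Z_i$ and the inspected responses is at most $Dk_n$, where $D=h\log\frac{1+h}{1-h}$. By the data processing inequality,

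$$(1-R_n^+)\log(1/R_n^-)\le Dk_n+\log2.$$

For almost every $x$ we have $R_n^+\to0$, so eventually $R_n^-\ge\frac14e^{-2Dk_n}$. Lemma 2 gives $\sum R_n^-/n<\infty$, and Lemma 4 gives $2Dc\ge1$. Now let $h\downarrow0$. We do not claim the constants of Theorems 1–3 for this larger class.

*Remark 4.* (Local averages.) Lemma 2 also constrains estimates that read every response. Let $m_n(x)=\sum_iw_{ni}Y_i$ be symmetric, with probability weights depending on $x$ and the $Z_i$. For $0<\delta<1$, let $N_n$ be the least number of weights whose sum reaches $\delta$. If $m_n(x)\to0$ almost surely when $Y$ is a fair sign independent of $X$, then

$$\sum_nn^{-1}Ee^{-tN_n}<\infty\quad\text{for all }t>0.$$

To see this, fix an integer $r\ge1$. The $\lceil N_n/r\rceil$ largest weights sum to at least $\delta/r$. With conditional probability at least $2^{-N_n/r-2}$, their responses all equal $1$ and the remaining sum is nonnegative. Apply Lemma 2 to $[m_n(x)\ge\delta/r]$ and take $r$ large. This extends Devroye's necessary condition, in series form, from rank weights to all symmetric local averages, including kernel and partitioning estimates.

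*Remark 5.* (Related work.) The closest result is Theorem 3 of Devroye (1982); see Biau and Devroye (2015, Ch. 11) for a later account of pointwise consistency. The marks and the counting of changes in Lemma 5 come from Devroye's paper. We know of no earlier lower bound of this kind for general symmetric estimates.

Other modes of convergence need fewer neighbors. For bounded responses and randomized tie-breaking, the integrated error tends to zero almost surely when $k_n\to\infty$ and $k_n/n\to0$ (Devroye, Györfi, Krzyżak and Lugosi, 1994). Without noise, one neighbor gives pointwise convergence in probability (Devroye, 1981). Kiefer (1972) studied ranks of order $\log\log n$ for order statistics.

Inequality (3) is the correlation bound known for partial sums from Dembo, Kagan and Shepp (2001). Combined with the second moment method, it already yields Lemma 2 with $\varphi(t)$ replaced by $t$, a series of the type considered by Spitzer (1956). We claim no novelty for that weaker form. The point of Lemma 2 is the logarithmic factor, on which Theorem 2 depends. For example, take fair signs and $A_n=[B_1+\dots+B_n>\psi_n\sqrt n]$, where $\psi_n\to\infty$ and $\psi_n=o(n^{1/6})$. Then (7) becomes $\sum n^{-1}\psi_ne^{-\psi_n^2/2}=\infty$, which is exactly Kolmogorov's condition (Erdős, 1942).

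The use of hypercontractivity for small sets follows Kahn, Kalai and Linial (1988). The comparison at a fixed $n$ in Lemma 3 is the classical bound for testing two hypotheses, with the exponent of Chernoff (1952). Random labels on a fine partition are a standard device for lower bounds in discrimination (Devroye, Györfi and Lugosi, 1996, Ch. 7).
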